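\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Assignment on Rings with Communication\\ Doubly Logarithmic in the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ agents on a ring holds at most $p$ items of each of $m\ge n$ colors. The colors must be divided evenly among the agents so that as few items as possible change hands. We determine the randomized communication cost of solving this problem exactly on an asynchronous ring, up to a factor polylogarithmic in $m$ alone, when local computation is unrestricted. We first show that, for $p$ above a constant, randomized algorithms need $\Omega(mn\log\log p)$ bits and deterministic ones need $\Omega(mn\log p)$. We then give a randomized algorithm that, with high probability, finds an optimal assignment using $mn\log^{O(1)}m\cdot\log\log p$ bits. The same algorithm lets two parties find a maximum weight matching in a bipartite graph with $M$ vertices per side and integer weights up to $W$, using $M\log^{O(1)}M\cdot\log\log W$ bits. The previous near-linear bound was $O(M\log^2(MW))$. The main step is to show that, along a randomly perturbed maximum entropy path to the optimum, only $O(M\log^8M)$ edges ever come close to being tight, whatever the weights are.

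\medskip\noindent
{\bf keywords:} distributed computing; assignment problem; communication complexity; ring.
\end{abstract}

\section{Introduction}

We study a problem introduced by De Marco, Leoncini and Montangero \cite{DLM}. Agents $a_0,\ldots,a_{n-1}$ form a ring and store colored items. Agent $a_i$ has $Q_{j,i}$ items of color $c_j$, for $0\le j<m$, and no other agent knows these numbers. Each color is to be entrusted to a single agent, who then collects all the items of that color. Throughout, $m\ge n\ge2$ and $p=\max\{16,\max_{j,i}Q_{j,i}\}$.

\begin{definition}[Balanced Color Assignment \cite{DLM}]
A \emph{balanced coloring} is a map $\chi$ from colors to agents under which every agent receives $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ colors. Its \emph{cost} is $\sum_j\sum_{i\ne\chi(j)}Q_{j,i}$. The agents must find a balanced coloring of minimum cost.
\end{definition}

\paragraph{Motivations.}
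A central concern of \cite{DLM} is that the cost of planning the reorganization should not grow with the amount of data. For $m$ polynomial in $n$, its synchronous algorithm sends $O(mn)$ messages for every $p$. It does so by looking only at the order of magnitude of each $Q_{j,i}$, and it returns a $3$-approximation, or a $(2+\epsilon)$-approximation if given more time. The asynchronous bound there has an extra term proportional to $\log p$, and the authors ask whether this term is needed.

We ask how the cost depends on $p$ when the optimum itself is required. Orders of magnitude are then of little use. The optimum is decided by alternating sums of numbers held by many agents, and these sums may cancel down to any digit. The question concerns weighted bipartite matching in general, where long weights arise naturally, for example as encodings of lexicographic priorities. The known protocols whose cost is near-linear in the number of vertices pay at least linearly for the length of the weights.

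\paragraph{The model.}
The ring is bidirectional and asynchronous, so our algorithm also runs on a synchronous ring. Agents have distinct $O(\log n)$-bit identifiers and private random bits. They know $n$ and the set of colors, but not $p$. We count the bits sent over all links, and each message costs at least one bit. The number of basic messages, which is the measure used in \cite{DLM}, differs from this count by a factor $O(\log n)$. As is usual in communication complexity, local computation is unrestricted and may be non-uniform. Logarithms are in base two, and a power of two may have a negative exponent.

\paragraph{Outline of the results.}
Our main result is the following.

\begin{theorem}\label{t:main}
There is a randomized algorithm for asynchronous rings that, with probability at least $1-m^{-2}$, gives all agents the same minimum cost balanced coloring after sending $O(mn\log^{c}m\cdot\log\log p)$ bits. Here $c$ is an absolute constant.
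\end{theorem}

In Section~\ref{s:lower} we show that $\Omega(mn\log\log p)$ bits are necessary on asynchronous rings once $p$ exceeds a constant. Thus only the factor $\log^cm$ can be improved. We also show that deterministic algorithms need $\Omega(mn\log p)$ bits. The algorithm has the following consequence in the standard two-party model.

\begin{corollary}\label{c:two}
Let the edges of a bipartite graph with $M\ge2$ vertices per side be divided between two parties, and let the weights be integers of absolute value at most $W$, where $W\ge16$. A maximum weight matching can be found, with error probability at most $M^{-2}$, using $O(M\log^cM\cdot\log\log W)$ bits. The same bound holds for detecting a negative cycle in a digraph with $M$ vertices and such weights.
\end{corollary}

Section~\ref{s:related} discusses earlier work and reduces the problem to matching. Section~\ref{s:alg} presents the algorithm. It approaches the optimal dual solution through a family of maximum entropy distributions, in which each edge constraint must hold only on average and with its own random margin. An edge is made public when its constraint is about to become tight. Section~\ref{s:critical} proves that this happens to a near-linear number of edges over all scales of the weights together.

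\section{Related problems and centralized version}\label{s:related}

\paragraph{Earlier protocols.}
The closest result is due to Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai \cite{BBEMN}. Their deterministic cutting plane protocol solves weighted bipartite matching with $O(M\log^2(MW))$ bits. Circulating each cut on the ring solves our problem exactly with $O(mn\log^2(mp))$ bits. Cheng, Jiang, Sawettamalya and Yu \cite{CJSY} give a direct protocol with the same two-party bound for negative cycles. These bounds remain better than ours for polynomially bounded weights. However, their bound on the number of cuts grows with $\log W$, so shortening each message is not enough for long weights.

Two numbers up to $W$ can be compared with $O(\log\log W)$ bits by a randomized protocol \cite{Nisan,Viola}. One can therefore simulate the Hungarian method comparison by comparison, but this costs at least quadratically in $M$. Clarkson's sampling method \cite{Clarkson} is also insensitive to the weights, but its bound on the number of sampled constraints is quadratic in the dimension. To our knowledge, no earlier protocol is both subquadratic in $M$ and polynomial in $\log\log W$. For general linear programs, randomized protocols need communication nearly linear in the bit length even in constant dimension \cite{VWW}.

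We borrow several ideas. Log-concave distributions that concentrate at the optimum underlie annealing \cite{KV06}, and exponential perturbations are used to limit the changes of an optimum in \cite{KV05}. Edges of large reduced cost are discarded as in \cite{Tardos}. Section~\ref{s:critical} combines the Pythagorean inequality for relative entropy \cite{Csiszar}, a PAC-Bayesian change of measure \cite{McAllester}, and a dyadic decomposition of time like that of robust interior point methods \cite{LV}. The forests of Section~\ref{s:slacks} form a sparsification tree \cite{EGIN}.

\paragraph{Reduction to matching.}
We solve a slightly more general problem.

\begin{definition}[Distributed Matching]
A bipartite multigraph has $M$ \emph{slots} and $M$ \emph{colors}. Its edge set $E$ contains every slot--color pair once or twice. Each edge $e$ has an \emph{owner} among $n$ agents placed on a path, where $2\le n\le M$, and an integer weight $w_e\in[0,W]$ known only to its owner. The graph, the owners and $W\ge16$ are public. The agents must agree on a perfect matching of maximum weight.
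\end{definition}

Given a coloring instance, take $W>p$ and $M=n\lceil m/n\rceil<2m$. Give each agent $\lceil m/n\rceil$ slots, one of them special, and let it own the edges at these slots. An edge from a slot of $a_i$ to $c_j$ has weight $Q_{j,i}$. Add $M-m<n$ dummy colors, with weight $W$ at special slots and $0$ elsewhere. If a dummy occupies an ordinary slot, then a real color occupies a special slot, and exchanging them increases the weight. So an optimal matching gives each agent at most one dummy, and it yields a balanced coloring that maximizes the number of items left in place.

We may assume that $M$ exceeds any fixed constant. To arrange this, add new slot--color pairs of weight $1$ and give weight $0$ to all other new edges. From now on $\tO(\cdot)$ hides powers of $\log M$, and never a function of $W$.

\paragraph{The dual problem.}
A \emph{potential} $z\in\RR^d$, with $d=2M-1$, assigns a number to each vertex, with the value at color $c_0$ fixed to $0$. Let $\ell_e(z)$ be the sum of $z$ over the two ends of $e$. We use the usual perturbation of a transportation problem,
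\[
b(z)=\Big(1+\frac1{2M}\Big)\sum_{\text{slots }v}z_v+\sum_{\text{colors }v}z_v .
\]
A \emph{flow} is a vector $x\ge0$ with $\sum_ex_e\ell_e=b$. Thus each slot sends $1+1/(2M)$, color $c_0$ receives $3/2$, every other color receives $1$, and $\sum_ex_e=M+1/2$. A \emph{slack vector} is a vector of the form $s_e=\ell_e(y)-w_e$, where $y$ is any potential.

\begin{lemma}\label{l:dual}
The support of every flow connects all vertices and contains a perfect matching. There are a spanning tree $T^*$, a flow $x^*$ supported on $T^*$, and an integer slack vector $s^*$, such that $0\le s^*\le MW$, and $s^*_e=0$ and $x^*_e\ge1/(2M)$ for $e\in T^*$. Every perfect matching on which $s^*$ vanishes is optimal.
\end{lemma}

\begin{proof}
A nonempty set of $i$ slots and $j$ colors that avoids $c_0$ has net supply $i+i/(2M)-j$. This is at least $1/(2M)$ in absolute value, which proves connectivity and the lower bound for a flow on a tree. If $j$ colors have $i$ neighbors in the support of a flow, then $j\le i+1/2$, so Hall's condition holds. Take for $T^*$ an optimal basis of the problem of maximizing $\sum_ew_ex_e$ over flows, and for $s^*$ the slacks of its dual solution. Each $s^*_e$ is an alternating sum of at most $2M$ weights. Finally, the weight of a perfect matching is a constant minus its total slack.
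\end{proof}

We fix $T^*,x^*,s^*$ for the analysis; the agents do not know them. Every $\ell_e$ is an alternating sum of the forms on a path of $T^*$, so
\begin{equation}\label{e:path}
|\ell_e(z)|\le\sum_{e'\in T^*}|\ell_{e'}(z)| .
\end{equation}
Let $F$ be a spanning forest of an edge set $U$, and let $e\in U\setminus F$. We write $(A_{U,F}v)_e$ for the alternating sum of a vector $v$ around the fundamental cycle of $e$, with sign $+$ at $e$. Potentials cancel in these \emph{cycle sums}, so $A_{U,F}s=-A_{U,F}w$ for every slack vector $s$.

\section{Lower bound on communication}\label{s:lower}

As in \cite{DLM}, we make agents on opposite sides of the ring compete for colors. We use the following known fact. For $\beta$ above a constant, deciding $K$ inequalities $x_i\ge y_i$ between $\beta$-bit integers held by two parties, with error at most $1/10$, takes $\Omega(K\log\beta)$ bits. Indeed, one comparison has information complexity $\Omega(\log\beta)$ under a suitable distribution \cite{BW}, and $K$ independent copies need at least $K$ times as much communication \cite{BR}.

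\begin{theorem}\label{t:lower}
Let $m\ge n\ge2$ and let $p$ exceed an absolute constant. Suppose that an algorithm for asynchronous rings, on every input with entries at most $p$ and under every schedule, has probability at least $2/3$ of finding an optimal coloring within $B$ bits. Then $B=\Omega(mn\log\log p)$. If the algorithm is deterministic, then $B=\Omega(mn\log p)$.
\end{theorem}

\begin{proof}
Let $r=\lfloor m/n\rfloor$, $n'=\max\{1,\lfloor n/4\rfloor\}$ and $\beta=\lfloor\log p\rfloor-1$. For $i<n'$, pair $a_i$ with $a_{i+\lfloor n/2\rfloor}$, and reserve $r$ pairs of colors for these two agents. A pair of colors encodes two $\beta$-bit integers $x,y$. The first agent holds $2x+1$ items of the first color and $2^{\beta+1}-2x-1$ of the second. Its partner holds $2y$ and $2^{\beta+1}-2y$. Each unpaired agent is the sole holder of $r$ colors. The remaining $m-rn$ colors have distinct sole holders.

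Giving each color to the agent with most items of it is balanced, so it is the unique optimum. The first agent gets the first color exactly when $x\ge y$. Thus the optimum answers $K=n'r=\Omega(m)$ comparisons.

Fix the following schedule. A token makes one tour of the ring and wakes the agents. Whenever it visits an agent, it delivers that agent's pending messages, oldest first. It travels with each message, treats the receiver recursively in the same way, and comes back.

There are at least $n/4$ disjoint cuts of the ring that separate the holders of the $x$'s from the holders of the $y$'s. Two parties can simulate the two sides of any such cut by reporting each crossing of the token. If the algorithm sends $B'$ bits across the cut, they exchange $O(B'+1)$ bits. The execution is the same for all cuts.

Choose one of the cuts at random, and abort if more than $40B/n$ bits cross it or more than $B$ bits are sent on one side. The simulation succeeds with probability at least $\frac23\cdot\frac9{10}$. A constant number of repetitions reduces the error to $1/10$, and $K$ further bits tell both parties the answers. Hence $O(B/n+1)+K=\Omega(K\log\beta)$, which gives the first bound.

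For a deterministic algorithm, consider the $2^{K\beta}$ inputs in which the vectors $x$ and $y$ are equal. If $(x,x)$ and $(x',x')$ had the same transcript across a cut, mixing them would give both $x\ge x'$ and $x'\ge x$. So the transcripts are distinct, and each cut carries $\Omega(K\beta)$ bits on average over these inputs. Summing over the cuts gives the second bound.
\end{proof}

\section{A distributed exact algorithm}\label{s:alg}

The algorithm examines the slacks under a growing magnification $t$, which we also call time. Section~\ref{s:entropy} defines the distribution that the agents follow. Section~\ref{s:slacks} shows how they obtain the digits relevant at time $t$, and Section~\ref{s:phases} assembles the algorithm. We use public randomness and remove it at the end. The parameters are
\[
q=40\ln M,\quad \kappa=q^{-2},\quad \delta=M^{-2},\quad \eta=M^{-5},\quad
\eps=\eta\,(3M)^{-\lceil\log n\rceil-1},\quad \eps'=\eps M^{-6}.
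\]

\subsection{An entropy program}\label{s:entropy}

Each edge receives an independent public \emph{threshold} $\theta_e\in[1/4,3/4]$, with density proportional to $\exp(-q\theta)$. Let $\pi$ be a probability density on $\RR^d$ with finite first moment and finite entropy $h(\pi)=-\int\pi\ln\pi$. For a vector $u$ of \emph{offsets}, define
\[
\Phi(\pi)=h(\pi)-\Ex_\pi b(z),\qquad
f_e(\pi,u)=\frac{\Ex_\pi[u_e+\ell_e(z)]}{\Ex_\pi|u_e+\ell_e(z)|}.
\]
The ratio $f_e$ is nondecreasing in $u_e$, because raising $u_e$ increases the positive part of $u_e+\ell_e$ and decreases its negative part. For $H\subseteq E$ consider the program
\[
\Pi(H,u):\qquad\text{maximize }\Phi(\pi)\quad\text{subject to }f_e(\pi,u)\ge\theta_e\text{ for all }e\in H .
\]
An edge is \emph{tight} if its constraint holds with equality. We write $\KL$ for relative entropy in natural units.

\begin{lemma}\label{l:program}
If $H$ supports a flow, then $\Pi(H,u)$ has a unique optimizer $\pi$. It is log-concave, and every feasible $\rho$ satisfies
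\begin{equation}\label{e:pyth}
\KL(\rho\|\pi)\le\Phi(\pi)-\Phi(\rho).
\end{equation}
The set $S\subseteq H$ of tight edges supports a flow, and $\pi$ is the optimizer of $\Pi(H',u)$ whenever $S\subseteq H'\subseteq H$.
\end{lemma}

\begin{proof}
Put $\phi_e=u_e+\ell_e-\theta_e|u_e+\ell_e|$, so that the constraints read $\Ex\phi_e\ge0$. For $\lambda\in\RR^H$ let $\psi_\lambda=-b+\sum_e\lambda_e\phi_e$ and $\Psi(\lambda)=\ln\int\exp\psi_\lambda$.

The function $\psi_\lambda$ is within a constant of the positively homogeneous Lipschitz function obtained by setting $u=0$. The integral is finite exactly when the latter is negative on the unit sphere, since otherwise the integrand is bounded below on a tube around a ray. This is an open condition on $\lambda$. It holds when $\lambda$ is a flow on $H$: the homogeneous function is then $-\sum_e\lambda_e\theta_e|\ell_e|$, and the support of $\lambda$ is connected. Where $\Psi$ is finite it is differentiable, and the density $\pi_\lambda=\exp(\psi_\lambda-\Psi(\lambda))$ satisfies
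\begin{equation}\label{e:gibbs}
\KL(\rho\|\pi_\lambda)=\Psi(\lambda)-\Phi(\rho)-\sum_e\lambda_e\Ex_\rho\phi_e .
\end{equation}

Take $\rho$ uniform on a unit cube where all $u_e+\ell_e\ge4$. Then (\ref{e:gibbs}) gives $\Psi(\lambda)\ge\Phi(\rho)+\sum_e\lambda_e$ for $\lambda\ge0$. Also $\Psi$ is lower semicontinuous, by Fatou's lemma. So it attains its minimum over $\lambda\ge0$. At a minimizer, $\partial\Psi/\partial\lambda_e=\Ex_{\pi_\lambda}\phi_e\ge0$, with equality if $\lambda_e>0$. Hence $\pi=\pi_\lambda$ is feasible and log-concave, and $\Phi(\pi)=\Psi(\lambda)$.

Now (\ref{e:gibbs}) gives (\ref{e:pyth}) for every $\rho$ that satisfies the constraints in $S$. This proves optimality and uniqueness for each $H'$. Finally, $\Ex_\pi\nabla\psi_\lambda=0$ by integration by parts. This says that $x_e=\lambda_e\big(1-\theta_e\Ex_\pi\,\mathrm{sign}(u_e+\ell_e)\big)$ is a flow, and it is supported on $S$.
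\end{proof}

Call $u\in\RR^E$ \emph{admissible} if $u\ge0$ and $u$ vanishes on $T^*$. For such $u$, let $\pi_u$ and $V(u)$ be the optimizer and the value of $\Pi(E,u)$. The \emph{gap} of an edge is $g_e(u)=f_e(\pi_u,u)-\theta_e\ge0$. Set
\[
\Delta=M+d\ln(32M),\qquad R=16M\Delta,\qquad
\rho_0(z)=(32M)^{-d}\exp\Big(-\frac1{16M}\sum_{e\in T^*}|\ell_e(z)|\Big).
\]
The function $\rho_0$ is a density because the map $z\mapsto(\ell_e(z))_{e\in T^*}$ has determinant $\pm1$.

\begin{lemma}\label{l:range}
For admissible $u$ we have $-M\le V(u)\le\Delta-M$, $\KL(\pi_u\|\rho_0)\le\Delta$, and $\Ex_{\pi_u}|\ell_e|\le R$ for every $e$. If $u_e\ge20R$, then $g_e(u)>1/10$.
\end{lemma}

\begin{proof}
The uniform density on $[0,1]^d$ is feasible, so $V(u)\ge-M$. Let $\Sigma=\sum_{e\in T^*}\Ex_{\pi_u}|\ell_e|$. The constraints on $T^*$ give $\Ex b=\sum_ex^*_e\Ex\ell_e\ge\Sigma/(8M)$. Expanding the relative entropy, we get
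\[
V(u)+\KL(\pi_u\|\rho_0)+\Sigma/(16M)\le d\ln(32M).
\]
With (\ref{e:path}), this proves the three bounds. If $u_e\ge20R$, then $f_e\ge19/21$.
\end{proof}

Given offsets $u$ and a list $Z$ of $k$ potentials, let $\hat f_e(Z)$ be the ratio $f_e$ with both expectations replaced by averages over $Z$. Call $Z$ \emph{accurate} for $(\pi,u)$ if $|\hat f_e(Z)-f_e(\pi,u)|\le\kappa$ for all $e$.

\begin{lemma}\label{l:sample}
There is $k=O(\log^5M)$ with the following properties, for all $u$ and all log-concave $\pi,\pi'$. A list drawn from $\pi^{\otimes k}$ is accurate for $(\pi,u)$ with probability at least $0.9$. If $\KL(\pi\|\pi')\le1/(2k)$, then $|f_e(\pi,u)-f_e(\pi',u)|\le2\kappa$ for all $e$.
\end{lemma}

\begin{proof}
The variable $\xi=u_e+\ell_e(z)$ is log-concave. By Borell's lemma \cite{Borell}, $\Pr(|\xi|>v\,\Ex|\xi|)\le C\exp(-v/C)$ for all $v>0$, with $C$ absolute. By Bernstein's inequality, $O(\kappa^{-2}\log M)$ samples estimate $\Ex\xi$ and $\Ex|\xi|$ within $\kappa\Ex|\xi|/2$, for all edges at once, with probability $0.9$. The ratios are then correct within $\kappa$. For the second claim, Pinsker's inequality bounds the total variation distance between $\pi^{\otimes k}$ and $\pi'^{\otimes k}$ by $1/2$. So some list is accurate for both densities.
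\end{proof}

The next lemma shows that the optimizer can be followed from approximate data on a few edges.

\begin{lemma}\label{l:stable}
Let $u$ be admissible, and let $S$ be the set of tight edges of $\pi_u$.
\begin{itemize}
\item[(a)] If $u'\ge u$ is admissible and $u'_e\le u_e+\delta$ on $S$, then $g_e(u')\ge g_e(u)-2\kappa$ for all $e$.
\item[(b)] Let $S\subseteq H\subseteq L\subseteq E$. Suppose that $|\hat u_e-u_e-\ell_e(z_0)|\le\delta$ on $L$ for some potential $z_0$, and let $\hat\pi$ be the optimizer of $\Pi(H,\hat u)$. Then, for each $e\in L$, the number $f_e(\hat\pi,\hat u)-\theta_e$ is within $2\kappa$ of $g_e(u)$, and the median of $\hat u_e+\ell_e(z)$ under $\hat\pi$ is within $11R$ of $u_e$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho^+$ be the density $\rho$ translated by $\delta$ in every slot coordinate. This adds $\delta$ to every $\ell_e$ and lowers $\Phi$ by at most $2M\delta$. Note that $4M\delta\le1/(2k)$, as $M$ is large.

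(a) The density $\pi_{u'}^+$ is feasible for $\Pi(S,u)$, so $V(u')\le V(u)+2M\delta$. As $\pi_u$ is feasible for $\Pi(E,u')$, inequality (\ref{e:pyth}) gives $\KL(\pi_u\|\pi_{u'})\le2M\delta$. By Lemma~\ref{l:sample},
\[
f_e(\pi_{u'},u')\ge f_e(\pi_u,u')-2\kappa\ge f_e(\pi_u,u)-2\kappa .
\]

(b) Translating all densities changes $\Phi$ by a constant, so we may assume $z_0=0$. Then $\pi_u^+$ is feasible for $\Pi(H,\hat u)$, and $\hat\pi^+$ is feasible for $\Pi(H,u)$, whose optimizer is $\pi_u$. Adding the two instances of (\ref{e:pyth}) gives
\[
\KL(\pi_u^+\|\hat\pi)+\KL(\hat\pi^+\|\pi_u)\le4M\delta .
\]
Hence $f_e(\hat\pi,\hat u)\le f_e(\hat\pi^+,u)\le f_e(\pi_u,u)+2\kappa$, and the opposite bound is symmetric. Under $\pi_u$, the event $|\ell_e|>10R$ has probability at most $0.1$. By Pinsker's inequality it has probability at most $0.2$ under $\hat\pi^+$. So the median is within $10R+2\delta$ of $u_e$.
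\end{proof}

The agents will follow $\pi_{u(t)}$ as $t$ grows, where
\[
u_e(t)=\eta\,\big\lfloor\min\{ts^*_e,\,4M^{10}\}/\eta\big\rfloor .
\]
These vectors are admissible and nondecreasing in $t$. They take at most $M^{20}$ distinct values, and they do not depend on any random choice. Call an edge \emph{critical} if $g_e(u(t))\le6\kappa$ for some $t\ge0$. The following theorem is proved in Section~\ref{s:critical}.

\begin{theorem}\label{t:critical}
For every input, with probability at least $1-M^{-7}$ over the thresholds, there are $O(M\log^8M)$ critical edges.
\end{theorem}

\subsection{Computing slacks on the ring}\label{s:slacks}

The whole path of agents is a \emph{segment}, of depth $0$. A segment with at least two agents is \emph{internal}, and its two halves are segments of the next depth. Note that the segments $Y\subseteq X$ satisfy $\sum_Y|Y|=\tO(|X|)$. All communication consists of sweeps back and forth along a segment, performed one after another, so no clock is needed. A sweep of $X$ can broadcast a number, or compute a minimum or a modular sum, for $O(|X|)$ times the length of the numbers.

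\paragraph{Cycle sums.}
In the next two lemmas, $U$ is a set of edges owned in a segment $X$, and $F$ is a spanning forest of $U$. Both are known throughout $X$. We write $A=A_{U,F}$. Each procedure uses fresh public randomness and fails with probability at most $M^{-20}$. The first adapts the comparison protocols of \cite{Nisan,Viola} and the noisy search of \cite{FRPU}.

\begin{lemma}\label{l:magnitude}
Let $\mu=\|Aw\|_\infty$, with $\mu=0$ if $U=F$. Using $\tO(|X|\log\log W)$ bits, the agents of $X$ can find $\hat\mu$ with $\mu\le\hat\mu\le M^4\mu$.
\end{lemma}

\begin{proof}
Let $r$ be a random $0/1$ vector and $\xi=r\cdot Aw$. Then $|\xi|\le2M^2\mu$, and $|\xi|\ge\mu/2$ with probability at least $1/2$. So it suffices to estimate $|\xi|$ within a factor $4n+2$ for $O(\log M)$ choices of $r$.

Write $\xi=\sum_a\xi_a$, where the integer $\xi_a$ is known to agent $a$. Put $\xi^{(i)}=\sum_a\lfloor\xi_a/2^i\rfloor$, and call $i\ge0$ \emph{high} if $|\xi^{(i)}|\le n+1$. If $|\xi|\le2^i$, then $i$ is high. If $i$ is high, then $|\xi|\le(2n+1)2^i$. We declare that $-1$ is not high, and we know a high position of size $O(\log(MW))$. It is enough to find a high $i$ such that $i-1$ is not high. If $i=0$, a modular sum then gives $\xi$ exactly.

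To test $i$, take a public uniform $\alpha\in[0,1)$. Add the numbers $\alpha\lfloor\xi_a/2^i\rfloor$ modulo $1$, rounded to $O(\log n)$ bits so that the total error is at most $\zeta=1/(1000n)$. Accept if the result is within $\zeta$ of $\alpha j$ modulo $1$ for some integer $|j|\le n+1$. A high position is always accepted. Any other is accepted with probability at most $4\zeta(2n+3)<1/50$.

Consider the binary search tree of intervals $(i',i'']$, and extend each leaf by an infinite chain of copies of itself. Start at the root. In each step, test $i''$ and move to the parent if it is rejected. Otherwise move down. At a branching node, test the midpoint, and take the lower half if it is accepted and the upper half if not. The lower end of the current interval is never high.

Call a node valid if its upper end is high. Consider the deepest valid node on the path from the root to the current node, and measure progress by its depth minus its distance to the current node. A step without errors raises this quantity by one, and no step lowers it by more than one. A step errs with probability at most $1/25$. So after $O(\log\log W+\log M)$ steps we are on the chain of a valid leaf, except with probability $M^{-22}$.
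\end{proof}

\begin{lemma}\label{l:recover}
Let $\tau>0$ be known in $X$. Suppose that some slack vector $s$ has $\tau|s_e|\le2M^{10}$ on $U$, and that $\tau|s_e|>\eps'$ for only $a$ edges of $U$. Without knowing $s$ or $a$, the agents of $X$ can learn every coordinate of $\tau Aw$ within $\eps$, using $\tO(|X|(1+a))$ bits.
\end{lemma}

\begin{proof}
Each owner computes $\bar w_e=\lfloor-\tau w_e/\eps'\rfloor$. A \emph{candidate} is an integer vector on $U$ with entries at most $2M^{10}/\eps'$ in absolute value. Let $v$ be $\tau s/\eps'$ rounded toward zero on the $a$ exceptional edges, and zero elsewhere. Then $v$ is a candidate, and $\|A(\bar w-v)\|_\infty\le4M$.

A \emph{measurement} is $r\cdot A\bar w$ for a random $0/1$ vector $r$. Its absolute value is $2^{O(\log^2M)}$, so one modular sum with $O(\log^2M)$ bits computes it exactly. A candidate $v'$ \emph{fits} the measurement if $|r\cdot A(\bar w-v')|\le8M^3$. The candidate $v$ always fits. A candidate with $\|A(\bar w-v')\|_\infty>16M^3$ fits with probability at most $1/2$.

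For $j=0,1,\ldots$, bring the number of measurements to $C(j+1)\log^2M$, and stop if a candidate $v'$ with at most $j$ nonzero entries fits all of them. This happens by $j=a$. There are $2^{O(j\log^2M)}$ such candidates. For a large constant $C$, a union bound shows that $\|A(\bar w-v')\|_\infty\le16M^3$ with the required probability. The agents output $-\eps'Av'$ for the first such $v'$. Its error is at most $(16M^3+2M)\eps'\le\eps$.
\end{proof}

\paragraph{Live edges and forests.}
Choose a public $\Lambda$ uniformly in $[M^{10},2M^{10}]$. The edges \emph{live} at time $t$ are
\[
L(t)=\{e:ts^*_e\le\Lambda\}.
\]
This is one of the at most $2M^2$ \emph{level sets} $\{e:s^*_e\le a\}$, $a\ge0$, all of which contain $T^*$. Choose also two public random orders of $E$. For each edge $e$ and internal segment $X$, publicly \emph{mark} the pair $(e,X)$ with probability $|X|/n$. All these choices are independent. A level set $L$ determines the following objects.
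\begin{itemize}
\item $T$ is the minimum spanning tree of $L$ in the first order, and $\sigma$ is the slack vector that vanishes on $T$. Its entries are cycle sums, so $|\sigma_e|\le MW$.
\item $F_X$ is the minimum spanning forest, in the second order, of the edges of $L$ owned in $X$.
\item $U_X$ is the union of the forests of the two halves of $X$, if $X$ is internal. If $X$ is a single agent, $U_X$ consists of its edges in $L$. In both cases $F_X$ is the minimum spanning forest of $U_X$.
\item An edge $e$ is \emph{sampled} if $e\in U_X$ for some marked pair $(e,X)$. In particular, all of $U_X$ is sampled when $X$ is the whole path.
\end{itemize}
The agents of $X$ always know the set $U_X$. When owners delete edges, these sets are repaired from the bottom up: each half computes its new forest and reports the changes. Surviving forest edges stay in the forest, and a forest cannot grow. So the repair of $U_X$ costs $\tO(|X|(1+a))$ bits if $a$ of its edges were deleted.

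\begin{lemma}\label{l:good}
With probability $1-O(M^{-3})$, all of the following hold.
\begin{itemize}
\item[(i)] For every level set and every power of two $t$, no number $ts^*_e$ or $t|\sigma_e|$ is within $M^3$ of $\Lambda$.
\item[(ii)] Over all level sets together, $\tO(M)$ edges occur in $T$, $\tO(M)$ occur in each $F_X$, and $\tO(M)$ are sampled.
\item[(iii)] Let $L$ be a level set, and let $D=\{e\in L:|\sigma_e|>a\}$ contain no sampled edge. Delete the edges of $L$ in order of decreasing $|\sigma_e|$, keeping $\sigma$ fixed. If $N_X$ edges of $D$ ever belong to $U_X$, then $\sum_{X\text{ internal}}|X|N_X=\tO(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) there are $O(M^4)$ numbers $s^*_e$ and $|\sigma_e|$, all independent of $\Lambda$. Each has $O(1)$ multiples by powers of two near the range of $\Lambda$. Each such multiple is too close with probability $O(M^{-7})$.

For the other parts we use backwards analysis, as in \cite{Chan}. Let the edges of a subgraph be deleted in a fixed sequence, and let $D$ be a prefix of that sequence. Let $F$ be the initial minimum spanning forest in a random order. We claim that, except with probability $M^{-20}$, only $O(\log M)(1+|F\cap D|)$ edges of $D$ ever belong to the minimum spanning forest.

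Let $G_r$ consist of the first $r$ edges in the random order. Let $B_r$ be the spanning forest of $G_r$ built greedily from the last deleted edge to the first. The $r$-th edge is ever in the minimum spanning forest exactly when it lies in $B_r$. Moreover,
\[
|B_r\cap D|=\mathrm{rank}(G_r)-\mathrm{rank}(G_r\setminus D)\le|F\cap D|,
\]
because $F\cap G_r$ spans $G_r$. Expose the sets $G_r$ for decreasing $r$. The indicator $I_r$ that the $r$-th edge lies in $B_r\cap D$ has conditional mean $p_r=|B_r\cap D|/r$. So $\Ex\exp\sum_r(I_r-2p_r)\le1$, and Markov's inequality proves the claim.

Apply the claim to deletion by decreasing $s^*_e$, with $D$ the whole subgraph. This gives the first two parts of (ii). Given the orders, the expected number of marked pairs $(e,X)$ with $e$ ever in $U_X$ is then $\sum_X(|X|/n)\tO(M)=\tO(M)$. A Chernoff bound completes (ii).

For (iii), fix the first order. There are then $O(M^4)$ pairs $(L,D)$, and they are independent of the second order and of the marks. The claim gives $N_X=O(\log M)(1+|U_X\cap D|)$ for all of them, where $U_X$ is taken before the deletions. The probability that $D$ has no sampled edge is at most $\exp(-\sum_X|X|\,|U_X\cap D|/n)$. By a union bound, $\sum_X|X|\,|U_X\cap D|=O(n\log M)$ for every such $D$, and (iii) follows.
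\end{proof}

From now on we assume (i)--(iii). The next lemma passes estimates down from a segment to the owners of its edges.

\begin{lemma}\label{l:evaluate}
Let $X$ have depth $j$, and suppose that its agents know $\tau\sigma_e$ within $(3M)^j\eps$ for all $e\in F_X$. Suppose that a slack vector $s$ has $\tau|s_e|\le\Lambda$ for all undeleted edges owned in $X$. Then each owner in $X$ can learn $\tau\sigma_e$ within $\eta$ for all its undeleted edges. The cost is $\tO(\sum_Y|Y|(1+a_Y))$ bits, where $Y$ ranges over the internal segments in $X$ and $a_Y=|\{e\in U_Y:\tau|s_e|>\eps'\}|$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:recover} gives the cycle sums of $\tau\sigma$ for $(U_X,F_X)$ within $\eps$. A single agent knows its own cycle sums exactly. Combining them with the estimates on $F_X$ gives $\tau\sigma$ on $U_X$ within $\eps+2M(3M)^j\eps\le(3M)^{j+1}\eps$. This covers the forests of both halves, so we can recurse. The depth is at most $\lceil\log n\rceil$, and so the final error is at most $\eta$.
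\end{proof}

Edges may cease to be live at $\Theta(M^2)$ different times, and we cannot afford a sweep of the whole path for each. The next lemma handles most of these events in short segments. Let $t_0$ be the largest power of two not exceeding $\eta/(2MW)$.

\begin{lemma}\label{l:list}
Let $L$ be the current level set. Let $t^+$ be a public power of two, with $t^+\le\Lambda^2/\eta$, such that $t^+|\sigma_e|\le\eps'$ for all sampled edges. Using $\tO(n\log\log W)$ bits, the owners can list their edges of $L$ with $t^+|\sigma_e|>\Lambda$, and obtain for each an estimate $\hat\sigma_e$ of $\sigma_e$ with relative error at most $2\eta/\Lambda$.
\end{lemma}

\begin{proof}
If $t^+\le t_0$, there is nothing to list. Otherwise the agents work on a scratch copy of the forests, keeping $\sigma$ fixed. Say that a segment is \emph{at time $\tau$} if its undeleted edges are those of its edges in $L$ that satisfy $\tau|\sigma_e|\le\Lambda$. All segments start at time $t_0$.

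Each internal segment $X$ applies Lemma~\ref{l:magnitude} to $(U_X,F_X)$. It sets its \emph{alarm} $\tau_X$ to the largest power of two with $\tau_X\hat\mu\le\eps$, or to $\infty$ if $\hat\mu=0$. If $\tau\le\tau_X$, all cycle sums of $\tau\sigma$ for $(U_X,F_X)$ are at most $\eps$ in absolute value. If $\tau\ge\tau_X$, some $e\in U_X$ has $\tau|\sigma_e|\ge\eps/(4M^5)>\eps'$.

We define a procedure that advances a segment $X$ of depth $j$ from time $\tau$ to time $\tau'$. It requires that $\tau'|\sigma_e|\le(3M)^j\eps$ on $F_X$. No edge of $F_X$ is then deleted, so larger segments are not affected.

A single agent uses the estimate $0$ on $F_X$ and its own cycle sums. It thus knows $\tau'\sigma_e$ within $\eta$, and it deletes the edges with $\tau'|\sigma_e|>\Lambda$. An internal segment repeats the following until $\tau=\tau'$.
\begin{description}
\item[Case 1: $\tau<\tau_X$.] Advance both halves to time $\min\{\tau_X,\tau'\}$, and set $\tau$ to this value. The halves meet the requirement because $\eps+2M(3M)^j\eps\le(3M)^{j+1}\eps$.
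\item[Case 2: $\tau\ge\tau_X$.] Perform a \emph{round}. Apply Lemma~\ref{l:evaluate} with $s=\sigma$ and the estimate $0$ on $F_X$. Delete the edges with $2\tau|\sigma_e|>\Lambda$. Repair the forests, recompute the alarms of all internal $Y\subseteq X$, and double $\tau$.
\end{description}
By (i), the estimates identify the edges to be deleted exactly. Owners keep the estimates of the edges they delete, and these have the stated relative error. We advance the whole path from $t_0$ to $t^+$. This is allowed because its forest consists of sampled edges.

The initial alarms cost $\tO(n\log\log W)$ bits. The procedure is called on a segment at most once, plus once for each round of a segment containing it. So the cost of communicating the arguments can be charged to the initial call and to the rounds. In a round of $X$ at time $\tau$ we have $a_X\ge1$. The round therefore costs $\tO(\log\log W)\sum_{Y\subseteq X}|Y|a_Y$ bits in all.

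Each pair $(Y,\tau)$ occurs in at most one round. An edge counted in $a_Y$ satisfies $\eps'<\tau|\sigma_e|\le\Lambda$, which holds for $O(\log^2M)$ powers of two $\tau$. Such an edge lies in $D=\{e\in L:t^+|\sigma_e|>\eps'\}$, and $D$ has no sampled edge. By (iii), all rounds together cost $\tO(\log\log W)\sum_Y|Y|N_Y=\tO(n\log\log W)$ bits.
\end{proof}

\subsection{The three phases}\label{s:phases}

The agents maintain a power of two $t$ and a public set $H$ of live edges. Each owner knows which of its edges are live. The set
\[
P=T\cup H\cup\{\text{sampled edges}\}
\]
is public, although its weights are not. After each deletion of edges, the forests are repaired and the owners broadcast the changes to $P$. Each new edge of $T$ is found by one sweep, which selects the first live edge joining two components.

\medskip\noindent{\bf Algorithm {\tt Exact-Balance}}

\medskip\noindent{\bf Phase 1.}
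Elect a leader with $O(n\log n)$ messages \cite{HS}, number the agents, and treat the ring as a path. Compute $\lceil\log(p+1)\rceil$ with one sweep, let $W=2^{\lceil\log(p+1)\rceil}$, and form the instance of Distributed Matching.

\medskip\noindent{\bf Phase 2.}
Set $t=t_0$. All edges are live and $u(t_0)=0$. Set $H=\{e:g_e(0)\le2\kappa\}$. This set, $T$ and the forests do not depend on the weights, so no communication is needed.

\medskip\noindent{\bf Phase 3.}
While $t\le\Lambda$, perform a \emph{stage} made of the following four steps. Then output the lexicographically first perfect matching contained in $H$.

\medskip\noindent{\sc Step 1} (jump).
Apply Lemma~\ref{l:magnitude} to $(P,T)$, for which $\mu=\max_{e\in P}|\sigma_e|$. Let $t^+$ be the largest power of two with $t^+\hat\mu\le\eps'$ and $t^+\le\Lambda^2/\eta$. Apply Lemma~\ref{l:list}. With one sweep, find the largest power of two $t'$ such that
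\[
t'\le\eta t^+/\Lambda\qquad\text{and}\qquad t'\hat\sigma_e\ge-\eta\ \text{ for all listed }e .
\]
If $t'>t$, delete the listed edges with $t'\hat\sigma_e>\Lambda$ and set $t=t'$.

\medskip\noindent{\sc Step 2} (evaluation).
Apply Lemma~\ref{l:recover} to $(P,T)$, which gives $t\sigma$ on $P$ within $\eps$. Then apply Lemma~\ref{l:evaluate} to the whole path. The hypotheses of both lemmas hold with $s=s^*$ and $\tau=t$. After rounding, each live edge has a value $v_e$ that is a multiple of $\eta$ and is within $2\eta$ of $t\sigma_e$. This value is known to the owner, and for edges of $P$ we use the public estimate.

\medskip\noindent{\sc Step 3} (announcements).
Consider in turn the \emph{moments} $\tau=t(1+j/M^{16})$, for $j=0,\ldots,M^{16}$. At each moment let $\hat u=(\tau/t)v$, and let $\hat\pi$ be the optimizer of $\Pi(H,\hat u)$, which every agent can compute. Each owner broadcasts its live edges $e\notin H$ that satisfy
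\[
f_e(\hat\pi,\hat u)-\theta_e\le4\kappa,
\]
together with their values $v_e$. These edges join $H$. Moments without announcements are skipped: one sweep finds the next moment at which some owner has an edge to announce, given the current $H$.

\medskip\noindent{\sc Step 4} (deletion).
Use $\hat\pi$ and $\hat u$ from the last moment $\tau=2t$. Delete each edge for which the median of $\hat u_e+\ell_e(z)$ exceeds $\Lambda$, removing it from $H$ as well. Double $t$.

\begin{lemma}\label{l:correct}
Suppose that no subroutine fails. Between stages, the undeleted edges are exactly $L(t)$, and $H$ contains every edge with $g_e(u(t))\le2\kappa$. Only critical edges enter $H$, and a jump deletes no edge of $P$. The output is a maximum weight perfect matching.
\end{lemma}

\begin{proof}
The invariant holds after Phase 2. Assume that it holds at the start of a stage. We first show that after Step 1 the undeleted edges are $L(t)$, and that $H$ contains all tight edges of $\pi_{u(t)}$. This is clear if there is no jump.

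Suppose that there is a jump from $t$ to $t'$. An unlisted live edge has $t'|\sigma_e|\le\eta$, and a listed one has $t'\sigma_e\ge-2\eta$. No edge of $P$ is listed. Write $t'(\sigma_e-s^*_e)=\ell_e(z)$ for a potential $z$. Then $\ell_e(z)\ge-2\eta$ on $T^*$, and $\ell_e(z)\le\eta$ on $H$. By Lemma~\ref{l:program}, $H$ supports a flow, so $b(z)\le(M+1/2)\eta$. Hence
\[
\sum_{e\in T^*}x^*_e\big(\ell_e(z)+2\eta\big)=b(z)+2\eta(M+1/2)\le4M\eta .
\]
All terms are nonnegative and $x^*_e\ge1/(2M)$, so $\sum_{e\in T^*}|\ell_e(z)|\le9M^2\eta$. By (\ref{e:path}),
\[
|t'\sigma_e-t's^*_e|\le9M^2\eta\qquad\text{for every }e .
\]
With (i), this shows that the deleted edges are exactly $L(t)\setminus L(t')$. It also shows that $t's^*_e\le10M^2\eta\le\delta$ on $P$. So Lemma~\ref{l:stable}(a) applies to $u(t)$ and $u(t')$. An edge that is tight at $t'$ had gap at most $2\kappa$ at $t$, and it therefore lies in $H$.

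Now consider a moment $\tau$ of Step 3 at which $H$ contains all tight edges of $\pi_{u(\tau)}$. Live edges have $\tau s^*_e\le4M^{10}$. So $|\hat u_e-u_e(\tau)-\ell_e(z_0)|\le5\eta\le\delta$ on $L(t)$, where $\ell_e(z_0)=\tau(\sigma_e-s^*_e)$. By Lemma~\ref{l:stable}(b), owners know the gaps of their live edges within $2\kappa$. The other edges have gap above $1/10$, by Lemma~\ref{l:range}. So every announced edge has gap at most $6\kappa$, and afterwards $H$ contains every edge with gap at most $2\kappa$.

From one moment to the next, the offsets of live edges rise by at most $\Lambda/M^{16}+\eta\le\delta$. By Lemma~\ref{l:stable}(a), $H$ contains all edges that are tight at the next moment. The argument therefore applies to all moments.

In Step 4 each median is within $11R+\eta<M^3$ of $2ts^*_e$. By (i), the remaining edges are $L(2t)$. The deleted edges have gap above $1/10$ at time $2t$, so the invariant is restored.

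At the end $t>\Lambda$. Since $s^*$ is integral, it vanishes on all live edges, and in particular on $H$. The set $H$ contains the tight edges and so supports a flow. Lemma~\ref{l:dual} shows that it contains a perfect matching, and that this matching is optimal.
\end{proof}

\begin{lemma}\label{l:cost}
Suppose also that the conclusion of Theorem~\ref{t:critical} holds. Then Phase 3 has $\tO(M)$ stages and uses $\tO(nM\log\log W)$ bits.
\end{lemma}

\begin{proof}
By (ii) and Lemma~\ref{l:correct}, only $\tO(M)$ edges ever belong to $P$. Let $t$ denote the time in Step 2 of a stage, so $t\ge t'$. It at least doubles from stage to stage, and at most two stages have $t>\Lambda/4$. In any other stage, the maximality of $t'$ leaves two cases.

In the first case $2t'>\eta t^+/\Lambda$. Then $2t^+<\Lambda^2/\eta$, so $2t^+\hat\mu>\eps'$ and $t\mu\ge\eps'\eta/(4\Lambda M^4)$. The number $\mu$ is the absolute value of an alternating sum of $s^*$ around a cycle of $P$. Some edge of that cycle has $s^*_e\ge\mu/(2M)$.

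In the second case a listed edge $e$ has $2t'\hat\sigma_e<-\eta$, so $t\sigma_e\le-\eta/4$. Now $\sigma_e$ equals $s^*_e\ge0$ plus an alternating sum of $s^*$ along a path of $T$. So some $e'\in T$ has $ts^*_{e'}\ge\eta/(8M)$.

In both cases an edge of $P$, which survives the jump, satisfies $2^{-O(\log^2M)}\le ts^*_e\le\Lambda$. A given edge does so for $O(\log^2M)$ values of $t$. Hence there are $\tO(M)$ stages.

Step 1 costs $\tO(n\log\log W)$ bits per stage. Step 2 costs $\tO(n)$ bits per stage, plus a charge for each edge with $\eps'<ts^*_e\le\Lambda$. The charge is $\tO(n)$ if the edge is in $P$, and $\tO(|X|)$ for each internal $X$ with $e\in U_X$. Each edge is charged in $O(\log^2M)$ stages. By (ii), the charges total $\tO(nM)$.

An announcement costs $\tO(n)$ bits, since $|v_e|\le2M\Lambda+2\eta$, and each critical edge is announced at most once. Finally, the repairs cost $\tO(n)$ bits per stage, $\tO(n)$ per change of $P$, and $\tO(|X|)$ per change of an internal $U_X$. This again totals $\tO(nM)$.
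\end{proof}

\begin{theorem}\label{t:matching}
There is a protocol with private randomness that, with probability at least $1-M^{-2}$, solves Distributed Matching within $\tO(nM\log\log W)$ bits.
\end{theorem}

\begin{proof}
Run Phases 2 and 3. The counts above show that Lemmas~\ref{l:magnitude} and~\ref{l:recover} are invoked $\tO(M^2)$ times before the first failure, if there is one. With Theorem~\ref{t:critical} and Lemma~\ref{l:good}, the probability of a wrong answer or of exceeding the bound is $O(M^{-3})$.

We remove the public randomness by Newman's argument \cite{Newman}. There are at most $(W+1)^{2M^2}$ inputs. By Hoeffding's inequality and a union bound, there is a list of $O(M^8\log W)$ outcomes of the public randomness such that, on every input, only an $O(M^{-3})$ fraction of them fail. The first agent picks an entry at random and broadcasts its index, which has $O(\log M+\log\log W)$ bits.
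\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} and Corollary~\ref{c:two}]
Phase 1 costs $\tO(n\log\log p)$ bits and gives $W\le2p$. So Theorem~\ref{t:main} follows from Theorem~\ref{t:matching} and the reduction in Section~\ref{s:related}.

For the corollary take $n=2$, and stop the protocol if it exceeds its bound. Each party owns one copy of every pair. It uses weight $0$ for absent or negative edges, and these are dropped from the final matching.

For negative cycles, loops are checked locally. Represent an arc $(i,j)$ of length $l$ by an edge from slot $i$ to color $j$ of cost $(M+1)l+1$. Give the pairs $(i,i)$ cost $0$, and give absent arcs a prohibitive cost of size $O(M^2W)$. The identity is the unique minimum cost permutation if there is no negative cycle, and it is not optimal otherwise. Subtracting the costs from a constant gives an instance with weights $O(M^2W)$.
\end{proof}

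\section{Number of critical edges of Algorithm {\tt Exact-Balance}}\label{s:critical}

It remains to prove Theorem~\ref{t:critical}. If many constraints are nearly tight for a distribution chosen without regard to their thresholds, then one of them is very likely violated. A feasible distribution with many new nearly tight constraints must therefore carry much information about the thresholds. The following lemma measures this information by relative entropy.

Call an edge \emph{close} at $u$ if $\theta_e\le1/2$ and $g_e(u)\le1/q$.

\begin{lemma}\label{l:pair}
Fix admissible vectors $u$ and $u'$. Each of the following holds with probability at least $1-M^{-50}$ over the thresholds.
\begin{itemize}
\item[(a)] The number of edges that are close at $u$ and satisfy $g_e(u')\ge g_e(u)+3\kappa$ is
\[
O\big(q\,(k\,\KL(\pi_u\|\pi_{u'})+\log M)\big).
\]
\item[(b)] The number of edges that are close at $u$ is $O(qk\Delta)$.
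\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\pi'=\pi_{u'}$ and $f'_e=f_e(\pi',u')$. By Lemma~\ref{l:program}, a given set $S$ is the tight set of $\pi'$ exactly when the following hold:
\begin{itemize}
\item $S$ supports a flow, and all its edges are tight for the optimizer $\pi^S$ of $\Pi(S,u')$;
\item $\theta_e<f_e(\pi^S,u')$ for every $e\notin S$.
\end{itemize}
The first condition and the density $\pi^S$ depend only on the thresholds in $S$. Condition on $S$ and on these thresholds. Then $\pi'=\pi^S$ is fixed. The other thresholds are independent, and each has its original law conditioned on $\theta_e<f'_e$.

Fix a list $Z$ of $k$ potentials, and compute $\hat f_e=\hat f_e(Z)$ with the offsets $u$. Let $\gamma=1/(15q)$ and
\[
D(Z)=\{e\notin S:\hat f_e+2\kappa\le f'_e\},\qquad
I_e=[\hat f_e-\kappa-1/q,\ \hat f_e+\kappa]\cap[1/4,1/2].
\]
Define $G(Z)=\prod_{e\in D(Z)}G_e$, where
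\[
G_e=\begin{cases}
0&\text{if }\theta_e>\hat f_e+\kappa,\\
1+\gamma&\text{if }\theta_e\in I_e,\\
1&\text{otherwise.}
\end{cases}
\]

We claim that $\Ex G_e\le1$. This is clear if $I_e$ is empty. Otherwise the interval $I'_e=(\hat f_e+\kappa,\hat f_e+2\kappa)$ lies in $[1/4,3/4]$, and both $I_e$ and $I'_e$ lie below $f'_e$. The conditional density of $\theta_e$ is proportional to $\exp(-q\theta)$ on both. Therefore
\[
\Pr(\theta_e\in I'_e)\ \ge\ \frac{\kappa\exp(-1-3q\kappa)}{1/q+2\kappa}\,\Pr(\theta_e\in I_e)\ \ge\ \gamma\Pr(\theta_e\in I_e),
\]
which proves the claim. By independence, $\Ex G(Z)\le1$ for every $Z$. Since $\pi'$ is fixed by the conditioning, Fubini's theorem and Markov's inequality show that, except with probability $M^{-50}$,
\begin{equation}\label{e:markov}
\int G(Z)\,d\pi'^{\otimes k}(Z)\le M^{50}.
\end{equation}

Now fix thresholds that satisfy (\ref{e:markov}). Let $N$ be the number of edges counted in (a), and let $\mathcal Z$ be the set of lists accurate for $(\pi_u,u)$. For $Z\in\mathcal Z$ no factor $G_e$ vanishes, because $\theta_e\le f_e(\pi_u,u)\le\hat f_e+\kappa$. A counted edge is not in $S$, and it has $\hat f_e+2\kappa\le f_e(\pi_u,u)+3\kappa\le f'_e$. So it lies in $D(Z)$. Being close, it also has $\theta_e\in I_e$. Hence $G(Z)\ge(1+\gamma)^N$ on $\mathcal Z$.

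By Lemma~\ref{l:sample}, $\pi_u^{\otimes k}(\mathcal Z)\ge1/2$. The data processing inequality gives
\[
k\,\KL(\pi_u\|\pi')\ \ge\ \tfrac12\ln\frac1{\pi'^{\otimes k}(\mathcal Z)}-\ln2 .
\]
Combining this with (\ref{e:markov}), we obtain
\[
N\ln(1+\gamma)\le2k\,\KL(\pi_u\|\pi')+2\ln2+50\ln M ,
\]
which proves (a).

(b) Repeat the argument without conditioning, taking $S=\emptyset$, $f'_e=\infty$ and $\pi'=\rho_0$. By Lemma~\ref{l:range}, $\KL(\pi_u\|\rho_0)\le\Delta$.
\end{proof}

The value $V$ varies by only $O(M\log M)$ along the entire path, and its variation between any two times bounds the relative entropy between them. We use this at every dyadic resolution.

\begin{proof}[Proof of Theorem~\ref{t:critical}]
List the distinct vectors $u(t)$ in decreasing order as $u^0\ge u^1\ge\cdots$. Write $\pi_j$, $V_j$ and $g^j_e$ for the optimizer, value and gaps at $u^j$. We have $\Pr(\theta_e>1/2)\le\exp(-q/4)=M^{-10}$, and there are at most $M^{40}$ pairs of indices. So, with probability at least $1-M^{-7}$, all thresholds are at most $1/2$ and Lemma~\ref{l:pair} holds for all pairs. Fix such thresholds. The rest of the proof is deterministic.

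If $i\le j$, then $\pi_j$ is feasible for $\Pi(E,u^i)$. By (\ref{e:pyth}) and Lemma~\ref{l:range},
\begin{equation}\label{e:chain}
\KL(\pi_j\|\pi_i)\le V_i-V_j\le\Delta .
\end{equation}
Put index $j$ in \emph{block} number $\lfloor2k(V_0-V_j)\rfloor$. Block numbers are nondecreasing in $j$ and lie in $[0,2^J)$, where $2^J=O(k\Delta)$. Since $M$ is large, $J\le2\log M$, and so $(3J+11)\kappa\le1/q$.

Call a dyadic interval $I$ of block numbers occupied if one of its blocks contains an index, and let $i(I)$ be the smallest such index. We select the following pairs of indices:
\begin{itemize}
\item $(i(I),i(I'))$, for each occupied half $I'$ of an interval $I$;
\item the first and last index of $I$, if $I$ is a single occupied block.
\end{itemize}
A selected pair $(i,j)$ \emph{charges} an edge if $g^j_e\le1/q$ and $g^i_e\ge g^j_e+3\kappa$. For a pair arising from $I$, inequality (\ref{e:chain}) gives $k\,\KL(\pi_j\|\pi_i)\le|I|/2$. By Lemma~\ref{l:pair}(a), the pair charges $O(q(|I|+\log M))$ edges. The dyadic intervals have total length $(J+1)2^J$, and there are fewer than $2^{J+1}$ of them. So the number of charged edges is
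\[
O(q\,2^J\log M)=O(qk\Delta\log M)=O(M\log^8M).
\]
By Lemma~\ref{l:pair}(b), the same bound holds for the number of edges close at $u^0$.

We show that every critical edge $e$ is charged or is close at $u^0$. Let $g^j_e\le6\kappa$. Let $I_0\supset\cdots\supset I_J$ be the dyadic intervals containing the block of $j$. Put $i_r=i(I_r)$ for $r\le J$, so that $i_0=0$, and let $i_{J+1}$ be the last index in the block of $j$. Each pair $(i_r,i_{r+1})$ is selected.

By (\ref{e:chain}), $\KL(\pi_{i_{J+1}}\|\pi_j)\le1/(2k)$. Monotonicity in the offsets and Lemma~\ref{l:sample} give
\[
f_e(\pi_{i_{J+1}},u^{i_{J+1}})\le f_e(\pi_{i_{J+1}},u^j)\le f_e(\pi_j,u^j)+2\kappa .
\]
Thus the gap of $e$ at $i_{J+1}$ is at most $8\kappa$. Follow the indices backwards from $i_{J+1}$ to $i_0$. As long as the gap rises by less than $3\kappa$ at each step, it remains at most $(3J+11)\kappa\le1/q$. If at some step it rises by $3\kappa$ or more, the first such step gives a pair that charges $e$. Otherwise $e$ is close at $u^0$.
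\end{proof}

\section{Conclusion}

On an asynchronous ring with unrestricted local computation, an optimal balanced coloring has randomized communication cost $mn\log\log p$, up to a factor polylogarithmic in $m$, for all $p$ above a constant. Up to that factor, finding the optimum costs as much as comparing $m$ pairs of numbers across the ring. Randomness is essential, since deterministic algorithms need $\Omega(mn\log p)$ bits.

We have not tried to reduce the power of $\log m$. The algorithm also uses exact optimization over densities, exhaustive search in Lemma~\ref{l:recover}, and a non-uniform list of random seeds. It remains open whether the same communication can be achieved with polynomial local computation, and whether the doubly logarithmic dependence on the weights extends to matching in general graphs.

\end{document}
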